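# When Is Variance Reduction Possible? The Bit Complexity of Distributed (Fractional) Gradient Methods under One-Sided Matrix Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed gradient descent with matrix stepsizes, and its fractional version, are analysed under an assumption that bounds curvature only from above. Their guarantees scale as $\epsilon^{-4}$. Fractional gradients, general compressors and variance reduction have all been proposed as ways to do better. We determine how far any such improvement can go.

Suppose that $n$ clients hold functions on $\mathbb R^d$ with curvature between $-\kappa\mathbf L$ and $\mathbf L$, where $1\le\kappa\le\infty$. Put $T=|\mathbf L|^{1/d}\Delta/\epsilon^2$, where $\Delta$ is the initial gap, and $N=\min\{n,T\}$. For $d\gtrsim N^{1/3}+\log^3T$, finding an $\epsilon$-stationary point takes
$$\widetilde\Theta\Big(dT\sqrt{N\min\{N,\kappa,d\}}\Big)$$
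bits. The lower bound holds for every randomised interactive protocol, with unlimited local computation and free broadcasts. The matching algorithms use ordinary gradients.

In particular, with no lower curvature bound and in high dimension, the $\epsilon^{-4}$ rate is optimal for $n\ge T$. For $n\le T$, no method beats uncompressed gradient descent by more than the word length. Variance reduction becomes possible, up to logarithms, exactly when $\kappa$ or $d$ falls below $N$.

## 1 Introduction

In federated learning, $n$ clients and a server seek a stationary point of
$$f(x)=\frac1n\sum_{j=1}^nf_j(x),\qquad x\in\mathbb R^d. \tag{1}$$
The continuously differentiable function $f_j$ is known only to client $j$, and the main cost is the number of bits that the clients upload.

Mazumder, Vyas and Rathore (2026) address (1) by sketching Caputo fractional gradients and applying a matrix stepsize. They build on the det-CGD method of Li, Karagulyan and Richtárik (2023a). We adopt the assumptions of these papers, with a common smoothness matrix and one additional parameter.

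**Assumption 1.** *Each $f_j^*=\inf f_j$ is finite, and $f(0)-\frac1n\sum_jf_j^*\le\Delta$.*

In their notation, the left-hand side is $f(x_0)-f^*+\Delta^*$.

**Assumption 2 (Matrix Smoothness).** *For a known $\mathbf L\succ0$, a known $\kappa\in[1,\infty]$, and all $j,x,w$,*
$$-\frac\kappa2\|x-w\|_{\mathbf L}^2\le f_j(x)-f_j(w)-\langle\nabla f_j(w),x-w\rangle\le\frac12\|x-w\|_{\mathbf L}^2. \tag{2}$$

Both papers assume only the upper inequality, which is the case $\kappa=\infty$. This class is closed under soft minima at any temperature, so it contains smoothed clustering and mixture losses. Lipschitz continuity of the gradient, which variance-reduced methods usually assume, is the case $\kappa=1$.

Mazumder, Vyas and Rathore note that their rate is no better than that of SGD. They list general compressors and variance reduction as next steps. Aggarwal (2024) asks for lower bounds that decide when fractional methods can beat gradient descent. These questions have a common core: *under Assumptions 1 and 2, how much communication can any choice of derivative, compressor or gradient estimator save?*

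To cover all such choices, we place no restriction on the clients.

**Definition 1.** *In a protocol, a public random seed and the previous bits select a client. That client sends one bit, which may be any measurable function of its entire $f_j$, the seed and the previous bits. The output $\hat x$ is a function of the seed and the bits. The cost is the maximum number of bits sent. We write $\mathsf B$ for the least cost of a protocol that, on every instance satisfying Assumptions 1 and 2, achieves with probability at least $2/3$*
$$\|\nabla f(\hat x)\|_{\mathbf D/|\mathbf D|^{1/d}}\le\epsilon,\qquad \mathbf D=\mathbf L^{-1}. \tag{3}$$

Criterion (3) is the determinant-normalised criterion of the papers above, at the optimal uncompressed stepsize. For $\mathbf L=L\mathbf I_d$ it is Euclidean stationarity. Remark 1 treats other $\mathbf D$.

### Related Work

**Compression and Variance Reduction.** The $\epsilon^{-4}$ analysis of det-CGD follows Khaled and Richtárik (2020). With Lipschitz gradients, recursive estimators replace a factor $N$ by $\sqrt N$. Examples are SARAH (Nguyen et al. 2017), SPIDER (Fang et al. 2018), MARINA (Gorbunov et al. 2021) and det-MARINA (Li, Karagulyan and Richtárik 2023b). The product of the upper and lower curvature bounds appears in the variance estimates of Allen-Zhu (2017). Zhou and Gu (2019) prove finite-sum lower bounds for linear-span methods, including the weakly convex regime $\kappa<1$.

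**Takeaway 1:** The faster distributed rates use a stronger assumption than the one under which det-CGD and its fractional version are stated.

**Lower Bounds.** The bounds of Carmon et al. (2020) and Arjevani et al. (2023) concern local oracles. So does the fixed-dimension bound of Zhou, Liu and Suzuki (2026). A fractional gradient is not local. Lower bounds for non-convex compressed methods, such as those of Huang et al. (2022) and Tyurin (2025), restrict the algorithm or the compressor.

Unrestricted communication has been studied for convex optimisation (Tsitsiklis and Luo 1987; Korhonen and Alistarh 2021) and for mean estimation (Braverman et al. 2016). Closest in spirit is the work of Babichenko, Dobzinski and Nisan (2019). They use pebbling to show that finding a local optimum of a sum of two functions on a graph needs polynomial communication. Our construction also uses pebbling, but it must track the dimension, the number of clients and both curvature bounds.

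**Takeaway 2:** These lower bounds do not determine the cost of (1) when clients may use non-local derivatives and design their own messages.

### Contributions

1. We prove a lower bound for all protocols (Theorem 3). For $\kappa=\infty$ and large $d$ it equals $\Omega(dT\min\{n,T\})$, which excludes any variance-reduced speed-up.
2. We give two matching algorithms. The first pays $\sqrt\kappa$ for asymmetric curvature, although the gradients are only $\kappa$-Lipschitz (Theorem 1). The second needs no lower curvature bound and pays $\sqrt d$ (Theorem 2).
3. Together, these results determine the bit complexity in three regimes (Corollary 1). In each regime, fractional gradients can gain at most logarithmic factors in the worst case.

### Preliminaries

**Notations and Symbols.** We write $|\mathbf L|$ for the determinant, $\|x\|_{\mathbf L}^2=\langle\mathbf Lx,x\rangle$, and $x^{(i)}$ for a coordinate. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
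$$T=|\mathbf L|^{1/d}\Delta/\epsilon^2\ge2,\qquad N=\min\{n,T\}.$$

**Normalisation.** Put $\epsilon_1=\epsilon|\mathbf L|^{-1/(2d)}$ and replace $f_j(x)$ by $\epsilon_1^{-2}f_j(\epsilon_1\mathbf L^{-1/2}x)$. This reduces the problem to $\mathbf L=\mathbf I_d$, $\epsilon=1$ and $\Delta=T$. We work in these coordinates. A scalar stepsize then corresponds to a multiple of the matrix stepsize $\mathbf L^{-1}$.

## 2 Variance Reduction with Asymmetric Curvature

We use a quantiser $\mathcal Q_\lambda$ in the style of QSGD (Alistarh et al. 2017).

- If $\|v\|\ge\lambda$, round each coordinate randomly and without bias to a neighbouring multiple of $\lambda/\sqrt d$. Send the resulting integers in an Elias code.
- If $\|v\|<\lambda$, do the same for $\lambda v/\|v\|$ with probability $\|v\|/\lambda$. Otherwise send one bit meaning zero.

This quantiser is unbiased and has variance at most $2\lambda^2$. By Jensen's inequality, its expected length is at most
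$$C\big(1+d\log(1+\|v\|/\lambda)\big). \tag{4}$$

Suppose that client $j$ holds a vector $v_j$. The estimate $\mathrm{Est}_{b,\lambda}(v_j)$ averages $\mathcal Q_\lambda(v_j)$ over all clients if $b\ge n$, and over $b$ independent uniform clients otherwise. It uses fresh randomness at each call. It is unbiased for $\frac1n\sum_jv_j$, with variance at most
$$\frac{2\lambda^2}{\min\{b,n\}}+\frac1{bn}\sum_j\|v_j\|^2. \tag{5}$$

Both algorithms start at $x_0=0$, run for $S$ steps, and return a uniformly random point among $x_0,\dots,x_{S-1}$.

**Algorithm 1.** Let $E=\max\{1,\lfloor\sqrt{N/\kappa}\rfloor\}$, and let $S$ be a multiple of $E$ in $[200T,201T]$. Set $x_{t+1}=x_t-g_t/4$, where
$$g_t=\begin{cases}\mathrm{Est}_{\lceil400T\rceil,\sqrt{N/200}}\big(\nabla f_j(x_t)\big)&\text{if }E\text{ divides }t,\\ g_{t-1}+\mathrm{Est}_{\lceil E\kappa\rceil,\sqrt{\kappa/200}}\big(\nabla f_j(x_t)-\nabla f_j(x_{t-1})\big)&\text{otherwise.}\end{cases}$$
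This is a quantised SARAH iteration. For $\kappa\ge N$ it is plain compressed gradient descent.

**Algorithm 2.** Let $S=\lfloor200T\rfloor$, $\ell=\lceil\log_2S\rceil+1$, $b=\lceil1600T\ell\rceil$ and $\lambda^2=\min\{b,n\}/(200\ell)$. Let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Set
$$g_0=\mathrm{Est}_{b,\lambda}\big(\nabla f_j(x_0)\big),\qquad g_t=g_{t^-}+\mathrm{Est}_{b,\lambda}\big(\nabla f_j(x_t)-\nabla f_j(x_{t^-})\big).$$
Set $x_{t+1}=x_t+s_t$, where a fair coin chooses between $s_t=-g_t/2$ and $s_t\sim\mathcal N(0,\mathbf I_d/(100d))$.

The nesting of estimators follows Zhou, Xu and Gu (2018). The random steps serve a different purpose. A large jump in a client's gradient forces a large decrease of that client's function, in expectation, over the current and the next step. Such jumps therefore cannot be frequent.

## 3 Convergence Analysis

**Theorem 1.** *Algorithm 1 gives*
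$$\mathsf B\le C\,dT\sqrt{N\min\{N,\kappa\}}\,\log(2+T/N).$$

**Theorem 2.** *For every $\kappa\le\infty$, Algorithm 2 gives*
$$\mathsf B\le C\big(dT\sqrt{Nd}+NT\big)\log^2T.$$

The proofs are in Section A of the supplementary material.

## 4 A Lower Bound for All Protocols

Our main result is the following.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $n\ge4$, $\kappa\in[1,\infty]$, $T\ge C$ and $d\ge C\log^3T$,*
$$\mathsf B\ge c\,dT\sqrt{N\min\{N,\ \kappa,\ d/\log T\}}.$$
*The bound holds even if all $f_j$ are infinitely differentiable.*

The proof, in Sections B to D, has three parts.

1. We build a function whose stationary points reveal the sum of many random labels. Each label is unlocked by a key with $\Omega(d)$ bits of entropy.
2. Two groups of clients hold shares of this function. The shares hide a label until its key is essentially known.
3. Each key is the mean of $\Theta(N)$ long vectors held by other clients. These vectors enter through a concave term, so their length costs no positive curvature. Learning a key takes $\Omega(Nd)$ bits.

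**Corollary 1.** *Under the hypotheses of Theorem 3, the following values of $\mathsf B$ are correct up to powers of $\log T$.*

| Regime | Bits |
|---|---|
| $N\le\min\{\kappa,d\}$ | $dTN$ |
| $\kappa\le\min\{N,d\}$ | $dT\sqrt{N\kappa}$ |
| $N^{1/3}\le d\le\min\{N,\kappa\}$ | $dT\sqrt{Nd}$ |

*If $\kappa=\infty$ and $d\ge N\log T$, then*
$$\mathsf B=\Theta\Big(\frac{d\,|\mathbf L|^{2/d}\Delta^2}{\epsilon^4}\Big)\ \text{ for }n\ge T,\qquad \mathsf B=\Omega\Big(\frac{nd\,|\mathbf L|^{1/d}\Delta}{\epsilon^2}\Big)\ \text{ for }n\le T. \tag{6}$$

This follows by comparing Theorems 1 to 3. Uncompressed gradient descent sends $O(ndT)$ numbers. For $\mathbf L=\mathbf I_d$ and $T\le n\le dT$, det-CGD with Rand-1 sketches sends $O(dT^2)$ numbers. By (6), both are optimal in their respective ranges, up to the word length.

The bound also applies to a single machine. If each evaluation of a component's gradient or fractional gradient returns $O(d)$ bits, then $\Omega(TN)$ evaluations are needed in the setting of (6).

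**Remark 1.** For a general $\mathbf D\succ0$ in (3), let $\mu_k$ be the $k$-th largest eigenvalue of $\mathbf L^{1/2}\mathbf D\mathbf L^{1/2}/|\mathbf D|^{1/d}$. Theorem 3 then holds with $(d,T)$ replaced by $(k,\mu_k\Delta/\epsilon^2)$. To see this, change variables by $\mathbf L^{1/2}$ and place the hard instance in the top $k$-dimensional eigenspace.

## 5 Conclusion

An upper curvature bound alone does not support variance reduction in high dimension. No fractional derivative or compressor changes this. A finite lower curvature bound, or a moderate dimension, restores part of the gain, and Corollary 1 says how much.

### Future Work

The complexity remains open when $d<\min\{N^{1/3},\kappa\}$. There the term $NT$ in Theorem 2 dominates. It counts one-bit replies from clients who have nothing to report.

### Limitations

The results concern worst-case communication with a common matrix $\mathbf L$. They do not exclude gains from fractional gradients on particular problems. The constants are large, and logarithmic gaps remain in some regimes.

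# Supplementary Material

## A Upper Bounds

Write $\Phi_t=\mathbb Ef(x_t)-\frac1n\sum_jf_j^*$, $G_t=\mathbb E\|g_t\|^2$ and $e_t=\mathbb E\|g_t-\nabla f(x_t)\|^2$. The upper inequality in (2) gives $\|\nabla f_j\|^2\le2(f_j-f_j^*)$. Hence
$$\frac1n\sum_j\mathbb E\|\nabla f_j(x_t)\|^2\le2\Phi_t. \tag{7}$$

For each algorithm we show $\sum_{t<S}\mathbb E\|\nabla f(x_t)\|^2\le16T$ and bound the expected number of bits. By Markov's inequality the output then fails with probability below $0.1$. Stopping at ten times the bound on the expected length adds at most $0.1$.

### Proof of Theorem 1

Suppose that $t$ and $t+1$ lie in the same epoch of length $E$, so that $\kappa<\infty$. Put $s=-g_t/4$ and $\delta_j=\nabla f_j(x_{t+1})-\nabla f_j(x_t)$.

The function $f_j+\frac\kappa2\|\cdot\|^2$ is convex and $(1+\kappa)$-smooth. Co-coercivity gives $\|\delta_j+\kappa s\|^2\le(1+\kappa)\langle\delta_j+\kappa s,s\rangle$, that is,
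$$\|\delta_j\|^2\le\kappa\|s\|^2-(\kappa-1)\langle\delta_j,s\rangle.$$
Unbiasedness gives $2\mathbb E\langle\frac1n\sum_j\delta_j,g_t\rangle\le G_{t+1}-G_t$. Therefore $V_t=\frac1n\sum_j\mathbb E\|\delta_j\|^2$ satisfies
$$V_t\le\frac\kappa{16}G_t+\frac{\kappa-1}8(G_{t+1}-G_t).$$
The last term telescopes. For $t$ in the epoch starting at $t_0$,
$$\sum_{t_0\le i<t}V_i\le\frac\kappa{16}\sum_{t_0\le i<t}G_i+\frac\kappa8G_t. \tag{8}$$

Assume inductively that $\Phi_{t_0}\le2T$. The estimation errors are martingale differences, so (5) and (7) give $e_t\le0.03+(E\kappa)^{-1}\sum_{t_0\le i<t}V_i$. Summing over the epoch and using (8),
$$\sum e_t\le0.03E+\tfrac3{16}\sum G_t.$$
This also holds when $E=1$. By (2),
$$\Phi_{t+1}\le\Phi_t-\tfrac18\mathbb E\|\nabla f(x_t)\|^2-\tfrac3{32}G_t+\tfrac18e_t.$$
Consequently,
$$\Phi_{t_0+E}+\sum\Big(\tfrac18\mathbb E\|\nabla f(x_t)\|^2+\tfrac1{16}G_t\Big)\le\Phi_{t_0}+0.004E.$$
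Since $0.004S\le T$, the induction continues. We obtain $\sum_{t<S}\mathbb E\|\nabla f(x_t)\|^2\le16T$ and $\sum_{t<S}G_t\le32T$.

By (4), (7) and Jensen's inequality, each of the $S/E$ restarts costs at most $CNd\log(2+T/N)$ bits in expectation. Also $N/E\le2\sqrt{N\min\{N,\kappa\}}$. If $E\ge2$, the remaining steps cost at most
$$Cd\,E\kappa\Big(S+\kappa^{-1}\sum V_t\Big)\le CdT\sqrt{N\kappa},$$
by (8). This proves the theorem. □

### Proof of Theorem 2

The function $\varphi_j=\frac12\|\cdot\|^2-f_j$ is convex. Thus
$$D_{jt}=\varphi_j(x_{t+1})-\varphi_j(x_t)-\langle\nabla\varphi_j(x_t),s_t\rangle\ge0.$$
With $D_t=\frac1n\sum_jD_{jt}$, we have the identity
$$f(x_{t+1})=f(x_t)+\langle\nabla f(x_t),s_t\rangle+\tfrac12\|s_t\|^2-D_t.$$

Assume inductively that $\Phi_i\le2T$ for $i\le t$. The error in $g_t$ is a sum of at most $\ell$ martingale differences. By (5) and (7), each has second moment at most $0.02/\ell$. So $e_t\le0.02$. Averaging the identity over the two kinds of step gives
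$$\Phi_{t+1}\le\Phi_t-\tfrac18\mathbb E\|\nabla f(x_t)\|^2-\tfrac1{16}G_t-\mathbb ED_t+0.005.$$
Since $0.005S\le T$, the induction continues, and
$$\sum_{t<S}\mathbb E\|\nabla f(x_t)\|^2\le16T,\qquad\sum_{t<S}G_t\le32T,\qquad\sum_{t<S}\mathbb ED_t\le2T. \tag{9}$$

Let $\delta=\nabla\varphi_j(x_{t+1})-\nabla\varphi_j(x_t)$. By convexity,
$$0\le\varphi_j(x_{t+2})-\varphi_j(x_t)-\langle\nabla\varphi_j(x_t),s_t+s_{t+1}\rangle=D_{jt}+D_{j,t+1}+\langle\delta,s_{t+1}\rangle.$$
So the negative part of $\langle\delta,s_{t+1}\rangle$ is at most $D_{jt}+D_{j,t+1}$. With probability $1/2$, the step $s_{t+1}$ is a Gaussian independent of $\delta$. Hence
$$\mathbb E\|\delta\|\le20\sqrt{2\pi d}\;\mathbb E(D_{jt}+D_{j,t+1}).$$
By (9) we also have $\sum_t\mathbb E\|s_t\|\le CT$. It follows that
$$\sum_{t\le S-2}\frac1n\sum_j\mathbb E\|\nabla f_j(x_{t+1})-\nabla f_j(x_t)\|\le C\sqrt d\,T.$$

Each step belongs to at most $\ell$ of the intervals $[t^-,t]$. By (4) and $\log(1+a)\le a$, the expected number of bits is at most
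$$C\min\{b,n\}\Big(S+\frac d\lambda\big(\sqrt T+\ell\sqrt d\,T\big)\Big).$$
Finally, $\min\{b,n\}\le CN\ell$ and $\min\{b,n\}/\lambda\le C\ell\sqrt N$. □

## B The Hard Instance

### Parameters

Let $\kappa_*=\min\{N,\kappa,d/\log T\}$. For a small constant $c_1$ and large constants $C_1,C_2$, set
$$\nu=\max\{2,\lfloor c_1N\rfloor\},\qquad K=\lfloor\log_2(c_1T)\rfloor,\qquad m=\lceil C_2(K^2+\log d)\rceil.$$
Let $\Theta=2^J$ be the least power of two with $\Theta\ge C_1\sqrt{N/\kappa_*}$.

The constants $C$ in this section do not depend on $c_1,C_1,C_2$. The constant in the hypotheses of Theorem 3 is chosen last. We then have $\nu\le n/2$, $J<K$ and $\log T\le K\le2\log T$, and we may take $Km/d$ as small as we wish.

Define the scales
$$\rho_k=2^k\quad(0\le k\le J),\qquad\rho_k=\Theta(3/2)^{k-J}\quad(J<k\le K).$$
The *registers* are $y\in\mathbb R^r$, the vectors $o_k\in\mathbb R^m$ for $0\le k\le K$, and the pairs $(z_k,s_k)\in\mathbb R^m\times\mathbb R$ for $J<k\le K$. The optimisation variable is
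$$x=\big(y,(\rho_ko_k)_k,(\rho_kz_k)_k,(\rho_ks_k)_k\big),$$
where $r\ge d/2$ takes up the remaining dimensions. The symbol $\nabla$ always refers to $x$.

Choose *keys* $\mathcal K\subset\{\pm10/\sqrt r\}^r$ and *labels* $\mathcal L\subset\{\pm10/\sqrt m\}^m$ with pairwise distances at least $10$. By the Gilbert–Varshamov bound we may take $|\mathcal K|\ge e^{r/8}$ and $|\mathcal L|\ge e^{m/8}$. Give $\mathcal L$ any cyclic group operation $\oplus$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ exactly on $(-\infty,0]$ and $0$ exactly on $[1,\infty)$. Put
$$\chi_b(\zeta)=\chi(\|\zeta\|-b),\qquad\alpha_0(s)=\chi(s-1),\qquad\alpha_1(s)=1-\chi(s-3),$$
$$h(\zeta)=\sqrt{1+\|\zeta\|^2},\qquad\mathrm{pull}_a(\zeta)=h(\zeta-a)-h(\zeta)-10.$$
For $\|a\|\le10$, the function $\mathrm{pull}_a$ takes values in $[-20,0]$. Adding it to $h$ moves the minimiser to $a$. The radial slope of $h$ exceeds $1/2$ at every radius at least $1$.

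Fix also a smooth, radially nonincreasing function $\mathrm{well}$ with values in $[0,10]$. It is constant near $0$, vanishes beyond radius $4$, and has radial slope at most $-2$ on $[1,3]$.

### A Function That Sums Labels

Consider a tree with root at height $K$. A node $I$ of height $k>J$ has two children $I0,I1$. A node of height $1\le k\le J$ has one child. The $2^{K-J}$ leaves are identified with strings $t=(t_k)_{J<k\le K}$.

The weight of a node is $w_I=\prod_l\alpha_{i_l}(s_l)$. The product runs over the heights $l$ of its binary proper ancestors, and $i_l$ is the branch taken at height $l$. Weights of distinct nodes of the same height have disjoint supports.

Each leaf receives a key $u_t\in\mathcal K$ and a label $a_t\in\mathcal L$, all independent and uniform. The label $a_I$ is the $\oplus$-sum of the labels of the leaves below $I$.

Set $R_0=420$ and $W_k=R_{k-1}+20\rho_k$. Let $R_k=W_k$ for $1\le k\le J$, and $R_k=2W_k+30\rho_k$ for $k>J$. Since $\sum_{k>J}\rho_k2^{-k}\le3$, we have $W_k,R_k\le C2^k$.

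Each node has *cells*, and each cell $\omega$ has a publicly known function $\psi_\omega$.

- A leaf has cells $(t,u,i)$ for $u\in\mathcal K$ and $0\le i\le m$. The function is $-\chi_1(y-u)\chi_{20}(o_0)$, multiplied by $210$ if $i=0$ and by $10o_0^{(i)}/\sqrt m$ otherwise.
- A unary node of height $k$ has cells $(I,a)$ for $a\in\mathcal L$, with function $\rho_k\chi_1(o_{k-1}-a)\mathrm{pull}_a(o_k)$.
- A binary node of height $k$ has cells $(I,a)$ and $(I,a,a')$ for $a,a'\in\mathcal L$. Dropping the index $k$ from $\rho,W,z,s$, their functions are
$$\begin{aligned}\psi_{I,a}={}&\rho\,\alpha_0(s)\chi_1(o_{k-1}-a)\mathrm{pull}_a(z)-\rho\,\mathrm{well}(z-a)\\&-W\chi_2(z-a)\big(1-\alpha_0(s)+\alpha_1(s)\big)+\rho\,\chi_1(z-a)\mathrm{pull}_5(s),\\ \psi_{I,a,a'}={}&\rho\,\alpha_1(s)\chi_1(z-a)\chi_1(o_{k-1}-a')\mathrm{pull}_{a\oplus a'}(o_k).\end{aligned}$$

Informally, a binary node stores the label of its first child in $z$, switches $s$ to its second child, and writes the sum into $o_k$.

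For a coefficient vector $\theta$, let $\Psi_\theta=\sum_\omega\theta_\omega w_{I(\omega)}\psi_\omega$, where $I(\omega)$ is the node of $\omega$. Define
$$H_0=\tfrac12\|y\|^2+\tfrac12\|o_0\|^2+\sum_{k\ge1}\rho_kh(o_k)+\sum_{k>J}\rho_k\big(h(z_k)+h(s_k)\big),$$
$$H=H_0+\sum_{k>J}\ \sum_{I\text{ of height }k}w_IW_k\alpha_1(s_k).$$

**Lemma 1.** *If $\|\theta\|_\infty\le1$, then $|\Psi_\theta|,\|\nabla\Psi_\theta\|\le C2^K$ and $\|\nabla^2\Psi_\theta\|\le C$. Also $\|\nabla^2H\|\le C$, $H\ge\frac12\|y\|^2$ and $H(0)\le C2^K$.*

*Proof.* Near any point, at most one node of each height has nonzero weight. By the separation of the labels, at most three cell functions of an internal node are nonzero there. At a leaf, only the cells of one key contribute. They sum to
$$-\chi_1(y-u)\chi_{20}(o_0)\big(210\theta_{t,u,0}+\langle e,o_0\rangle\big)$$
for some $e$ with $\|e\|\le10$.

Consecutive scales have ratio in $[3/2,2]$. So for $i=0,1,2$, the $i$-th derivative of a weight at height $k$ has norm at most $C\rho_k^{-i}$. The $i$-th derivative of the total contribution of height $k$ therefore has norm at most $C2^k\rho_k^{-i}$. The same estimate applies to $H-H_0$.

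Since $\rho_k\ge(3/2)^k$, the Hessian bounds sum to at most $C\sum_k(8/9)^k$. The other claims follow directly. □

The *planted* cells are the following:

- $(t,u_t,i)$ at each leaf, for $0\le i\le m$;
- $(I,a_I)$ at each unary node;
- $(I,a_{I0})$ and $(I,a_{I0},a_{I1})$ at each binary node.

Let $\theta^*$ equal $\operatorname{sign}a_t^{(i)}$ on $(t,u_t,i)$ for $i\ge1$. Let it equal $1$ on the other planted cells and $0$ elsewhere. Put $F=H+\Psi_{\theta^*}$.

**Lemma 2.** *Suppose that at $x$:*

1. *the block of $\nabla F$ belonging to each register other than $y$ has norm at most $1/2$;*
2. *$\|y-u_t\|\le1$ for every leaf with $w_t=1$.*

*Then $\|o_K-a_{\mathrm{root}}\|\le1$.*

*Proof.* We have $F=H_0+P_{\mathrm{root}}$, where $P_I$ is defined recursively. At a leaf,
$$P_t=-\chi_1(y-u_t)\chi_{20}(o_0)\big(210+\langle a_t,o_0\rangle\big)\in[-420,0].$$
A unary node adds its planted function to the $P$ of its child. At a binary node, with $a=a_{I0}$,
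$$P_I=\alpha_0E_0+\alpha_1E_1-W\chi_2(z-a)(1-\alpha_0)-\rho\,\mathrm{well}(z-a)+\rho\,\chi_1(z-a)\mathrm{pull}_5(s),$$
where
$$\begin{aligned}E_0&=P_{I0}+\rho\,\chi_1(o_{k-1}-a)\mathrm{pull}_a(z),\\E_1&=P_{I1}+W\big(1-\chi_2(z-a)\big)+\rho\,\chi_1(z-a)\chi_1(o_{k-1}-a_{I1})\mathrm{pull}_{a_I}(o_k).\end{aligned}$$
Induction gives $E_0,E_1\ge-W_k$ and $P_I\ge-R_k$ everywhere.

If $w_I>0$, then $F$ depends on $(z,s)$ only through $\rho h(z)+\rho h(s)+w_IP_I$. Hypothesis 1 bounds the derivative of $F$ in any register of height $k$ by $\rho_k/2$. Note also that $\alpha_i'=0$ wherever $\alpha_i=0$.

**Claim 1.** *If $w_I>0$, then $P_I\le0$ at $x$.*

We induct on the height. Only a binary node with $\alpha_1>0$ needs an argument. In that case $s>3$ and $P_I\le\alpha_1E_1$. If $\|z-a\|\le2$, then $E_1\le P_{I1}\le0$. Otherwise $\partial_sF=\rho h'(s)+w_I\alpha_1'E_1$, and hypothesis 1 forces $E_1<0$.

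**Claim 2.** *If $I$ has height $k$ and $w_I=1$, then $\|o_k-a_I\|\le1$.*

We again induct on the height. Outside $H_0$ and $P_I$, the register $o_k$ occurs only in a term of the parent. That term is a nonpositive multiple of $\chi_1(o_k-a_I)$, so its gradient in $o_k$ is a nonnegative multiple of $o_k-a_I$.

*Leaf.* Hypothesis 2 gives $\chi_1(y-u_t)=1$. If $\|o_0\|\ge20$, the radial derivative of $F$ in $o_0$ is at least $10$, which is excluded. Otherwise the gradient in $o_0$ is $\lambda(o_0-a_t)$ for some $\lambda\ge1$. The claim follows.

*Unary node.* By induction, $\chi_1(o_{k-1}-a_I)=1$. So $F$ depends on $o_k$ through $\rho h(o_k-a_I)$ and the parent's term. Hypothesis 1 gives the claim.

*Binary node.* We exclude four cases.

- **$1\le\|z-a\|\le3$.** Differentiate in $z$ in the direction away from $a$. The well contributes at least $2\rho$. The convex combination of $\rho h(z)$ and $\rho h(z-a)$ contributes at least $-\rho$. All other terms contribute nonnegatively. This contradicts hypothesis 1.
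- **$\|z-a\|>3$ and $s\le1$.** Here $w_{I0}=1$, so $\chi_1(o_{k-1}-a)=1$ by induction. The dependence on $z$ is through $\rho h(z-a)-\rho\,\mathrm{well}(z-a)$. Its radial slope exceeds $\rho/2$.
- **$\|z-a\|>3$ and $s>1$.** Here $E_1=P_{I1}+W\ge0$, and $\alpha_0'E_0\ge0$ by Claim 1. So $\partial_sF\ge\rho h'(s)>\rho/2$.
- **$\|z-a\|<1$ and $s\le4$.** Here $\partial_sF=\rho h'(s-5)+\alpha_0'(E_0+W)+\alpha_1'E_1$. The second term is nonpositive, and so is the third by Claim 1. So $\partial_sF<-\rho/2$.

It follows that $\|z-a\|<1$ and $s>4$. Then $w_{I1}=1$, and induction gives $\chi_1(o_{k-1}-a_{I1})=1$. We conclude as for a unary node.

Claim 2 at the root proves the lemma. □

### Distributing the Function

There are $\nu+2$ players: Alice, Bob and $\nu$ *key players*.

**Shares.** Let $q=\lceil C2^K\rceil$ be large enough that Lemma 1 gives $\|\nabla\Psi_\theta\|\le1/8$ whenever $\|\theta\|_\infty\le1/q$. For each cell, Alice holds $X_\omega$ and Bob holds $Y_\omega$, both in $\{0,\dots,q\}$.

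A planted cell holds $(q,0)$ if $\theta^*_\omega=1$, and $(0,q)$ if $\theta^*_\omega=-1$. Every other cell is *null*. It independently picks a uniform edge of the path
$$(0,0),(1,0),(1,1),(2,1),\dots,(q,q),$$
and then holds a uniform endpoint of that edge. This is a variant of the gap-$\ell_\infty$ distribution of Bar-Yossef et al. (2004). By construction,
$$\|\nabla\Psi_{(X-Y)/q}-\nabla\Psi_{\theta^*}\|\le1/8. \tag{10}$$

**Keys.** Put $p=\nu/(\nu-1)$ and $\delta=1/1600$. Let $G_{jt}$ and $Z_t$ be independent standard Gaussians in $\mathbb R^r$, and let $\bar G_t=\frac1\nu\sum_jG_{jt}$. For every leaf $t$, key player $j$ holds
$$\xi_{jt}=\sqrt p\,(G_{jt}-\bar G_t)+\frac{\sqrt r\,u_t/100+\delta Z_t}{\sqrt\nu}. \tag{11}$$
Let $v_{jt}=100\sqrt{\nu/r}\,\xi_{jt}$. The mean of these vectors over $j$ is $\bar v_t=u_t+Z_t/(16\sqrt r)$. Write $M_j(e)=\max_t|\langle v_{jt},e\rangle|$.

**Lemma 3.** *With probability at least $0.99$, for all $j$, $t$ and $e\in\mathbb R^r$,*
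$$\|\bar v_t-u_t\|\le\tfrac18,\qquad\|v_{jt}\|\le C\sqrt\nu,\qquad\frac1\nu\sum_jM_j(e)^2\le10^{-6}\Theta^2\|e\|^2. \tag{12}$$

*Proof.* Except with probability $(\nu+2)2^Ke^{-r/2}$, all of $Z_t$, $G_{jt}$ and $\sqrt\nu\,\bar G_t$ have norm at most $2\sqrt r$. This gives the first two bounds. It also shows that $v_{jt}-100\sqrt{p\nu/r}\,G_{jt}$ has norm at most $C$.

For each choice of leaves $t_1,\dots,t_\nu$, the matrix with columns $G_{jt_j}$ has independent standard Gaussian entries. Its operator norm exceeds $\sqrt r+\sqrt\nu+\sqrt{r+2\nu K}$ with probability at most $e^{-r/2-\nu K}$. There are at most $2^{\nu K}$ choices. So, except with probability $e^{-r/2}$,
$$\frac1\nu\sum_jM_j(e)^2\le C(1+\nu K/r)\|e\|^2\quad\text{for all }e.$$
Since $1+\nu K/r\le CN/\kappa_*$, a large $C_1$ gives the third bound. □

Define $\ell_t=\sum_{k>J}5(k-J)\,t_k\,(s_k-5/2)$ and
$$\Lambda_j=\Theta^2\log\sum_te^{\ell_t}-\Theta^2\log\sum_te^{\ell_t+\langle v_{jt},y\rangle/\Theta^2},\qquad\Lambda=\frac1\nu\sum_j\Lambda_j.$$
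The private vectors occur only in the concave second term.

**Clients.** Assign functions as follows.

- $\lfloor n/4\rfloor$ clients hold $H+\lambda_1\Psi_{X/q}$.
- Another $\lfloor n/4\rfloor$ clients hold $H-\lambda_1\Psi_{Y/q}$.
- For each $j\le\nu$, a further $\lfloor n/(2\nu)\rfloor$ clients hold $H+\lambda_2\Lambda_j$.
- All remaining clients hold $H$.

Take $\lambda_1=n/\lfloor n/4\rfloor\le8$ and $\lambda_2=n/(\nu\lfloor n/(2\nu)\rfloor)\le4$. The average of the clients' functions is then
$$f=H+\Psi_{(X-Y)/q}+\Lambda.$$

**Proposition 1.** *Assume (12). Every client's Hessian lies between $-C_0\kappa\mathbf I_d$ and $C_0\mathbf I_d$, for an absolute constant $C_0$. The gap in Assumption 1 is at most $C(2^K+\nu)$. Moreover, $\|\nabla f(x)\|\le1/8$ implies $\|o_K-a_{\mathrm{root}}\|\le1$.*

*Proof.* The Hessian of a log-sum-exp of affine functions is a covariance matrix of their gradients. Since $\|\nabla\ell_t\|\le C/\Theta$,
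$$-C(1+\nu/\Theta^2)\mathbf I_d\preceq\nabla^2\Lambda_j\preceq C\mathbf I_d.$$
Here $\nu/\Theta^2\le\kappa$. Also $\Lambda_j(0)=0$ and $\Lambda_j\ge-C\sqrt\nu\|y\|$, so $H+\lambda_2\Lambda_j\ge-C\nu$. Together with Lemma 1, this proves the first two claims.

Let $\pi$ and $\pi_j$ be the softmax distributions on leaves associated with the two sums in $\Lambda_j$. Along a linear change of logits, the $\ell_1$ speed of a softmax is at most the $\ell_\infty$ speed of the logits. Hence $\|\pi_j-\pi\|_1\le M_j(y)/\Theta^2$. We have
$$\nabla_y\Lambda_j=-\sum_t\pi_j(t)v_{jt},\qquad\partial_{s_k}\Lambda_j=5(k-J)\Theta^2\sum_t\big(\pi(t)-\pi_j(t)\big)t_k.$$
By Cauchy–Schwarz and (12),
$$\Big\|\nabla_y\Lambda+\sum_t\pi(t)\bar v_t\Big\|\le\max_{\|e\|=1}\frac1\nu\sum_j\frac{M_j(y)M_j(e)}{\Theta^2}\le10^{-6}\|y\|, \tag{13}$$
$$|\partial_{s_k}\Lambda|\le0.005(k-J)\Theta\|y\|. \tag{14}$$

Now suppose $\|\nabla f(x)\|\le1/8$. For $\|y\|>12$ all leaf functions vanish, and (13) gives $\|\nabla_yf\|>1$. So $\|y\|\le12$. Then (14) gives $|\partial_{s_k}\Lambda|\le0.06\rho_k$. With (10), this verifies hypothesis 1 of Lemma 2.

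If $w_t=1$, then $s_k\le1$ when $t_k=0$, and $s_k\ge4$ when $t_k=1$. So $\pi(t)\ge1-\sum_{i\ge1}e^{-7.5i}\ge0.999$. By (12) and (13), $\|\nabla_y\Lambda+u_t\|\le0.15$. Moreover, $\nabla_yF=y+\lambda(y-u_t)$ for some $\lambda\ge0$. Therefore
$$(1+\lambda)\|y-u_t\|\le\tfrac18+\tfrac18+0.15<1.$$
This verifies hypothesis 2, and Lemma 2 applies. □

## C The Communication Argument

We need two lemmas, proved in Section D. The first says that a large rectangle can exclude a planted value at only a few locations. It is a corruption bound in the sense of Razborov (1992).

**Lemma 4.** *Let the cells be independent, each either null or fixed. Let $\mathcal R=\{X\in\mathcal X,\ Y\in\mathcal Y\}$ have probability $A>0$. Consider disjoint groups of at most $k$ null cells. Call a group bad if fixing its cells to some values reduces the probability of $\mathcal R$ below $0.99A$. At most $2\cdot10^4(4q)^{4k}\log(1/A)$ groups are bad.*

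The second says that a product test can strongly favour a key only at an information cost of order $\nu r$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$.

**Lemma 5.** *Let $\phi_1,\dots,\phi_\nu:\mathbb R^r\to[0,1]$ be measurable, and let $(\xi_j)$ have the law (11) with a fixed key. Put $\Gamma=\mathbb E\prod_j\phi_j(\xi_j)$ and $\bar\Gamma=\prod_j\int\phi_j\,d\gamma$. If $\Gamma>e^{r/16}\bar\Gamma$, then the density $\varrho=\prod_j\phi_j(\xi_j)/\Gamma$ satisfies $\mathbb E[\varrho\log\varrho]\ge\nu r/50$.*

We also use the following form of the Gaussian logarithmic Sobolev inequality (Gross 1975). Let $U$ be a standard Gaussian vector, and let $V=\eta U+\sqrt{1-\eta^2}\,U'$ for an independent copy $U'$. If $U\to V\to\Pi$ is a Markov chain, then
$$I(U;\Pi)\le\eta^2I(V;\Pi). \tag{15}$$

**Proposition 2.** *Any deterministic $B$-bit protocol for the $\nu+2$ players that outputs $a_{\mathrm{root}}$ with probability at least $0.66$ has $B\ge c\,\nu r\,2^{K-J}$.*

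*Proof.* We may assume that $B\le dT^2$ and that every transcript $\Pi$ has length exactly $B$. Let $\mathcal U$ collect all keys and labels, and write $\xi_t=(\xi_{jt})_j$.

**Step 1: Direct sum.** We use conditional information cost, following Bar-Yossef et al. (2004).

Given $u_t$, the covariance of $\xi_t$ is $p$ times the identity on the sum-zero subspace, and $\delta^2$ times the identity on its complement. So we may realise
$$\xi_t=\Xi_t+\delta G'_t,$$
where $G'_t$ is an independent standard Gaussian. Here $\Xi_t$ has covariance $p-\delta^2$ on the sum-zero subspace and $0$ on its complement.

Given $(\mathcal U,\Xi)$, all the $\xi_{jt}$ are independent. Therefore
$$B\ge\sum_tI(\xi_t;\Pi\mid\mathcal U,\Xi).$$

Given $(\mathcal U,\Xi_{-t})$, the transcript depends on $\Xi_t$ only through the sum-zero part of $\xi_t$. Applying (15) with $\eta^2=1-\delta^2/p$ gives
$$I(\Xi_t;\Pi\mid\mathcal U,\Xi_{-t})\le(1-\delta^2/2)\,I(\xi_t;\Pi\mid\mathcal U,\Xi_{-t}).$$
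The chain rule now yields
$$B\ge\frac{\delta^2}2\sum_tI(\xi_t;\Pi\mid\mathcal U,\Xi_{-t}). \tag{16}$$
We show that each mutual information in (16) is at least $\nu r/100$.

**Step 2: Removing one leaf.** Fix $t$. Condition on $\Xi_{-t}$ and on the keys and labels of all other leaves. Write $u=u_t$ and $a=a_t$, and let $\mathbb P$ be the conditional law.

Two groups of planted cells still depend on $(u,a)$.

- The group $\mathcal G(a)$ consists of the planted cells at internal nodes whose index depends on $a$. It has at most $2K$ cells. Each such index is an injective function of $a$, so different labels give disjoint groups.
- The group $\mathcal G'(u)=\{(t,u,i):0\le i\le m\}$ has $m+1$ cells. Different keys give disjoint groups.

All these groups are disjoint from the other planted cells. Let $\mathbb Q$ be the law in which $\mathcal G(a)$ and $\mathcal G'(u)$ are left null. Under $\mathbb Q$, the label $a$ is uniform and independent of $(u,\Pi)$.

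The inputs that produce a transcript prefix $\tau$ form a product set across the players. Let $\mathcal R_\tau$ be the factor belonging to Alice and Bob, and put $A_\tau=\mathbb Q(\mathcal R_\tau)$. Let $\phi_{j\tau}(\zeta)$ be the probability that the input of key player $j$ lies in that player's factor, given $\xi_{jt}=\zeta$. Define $\Gamma_\tau(u)$ and $\bar\Gamma_\tau$ from these functions as in Lemma 5.

Conditioning on $\Xi_{-t}$ makes the key players' other vectors independent. Hence
$$\mathbb Q(\tau\mid u,a)=A_\tau\Gamma_\tau(u),\qquad\mathbb P(\tau\mid u,a)=\mathbb P(\mathcal R_\tau\mid u,a)\,\Gamma_\tau(u). \tag{17}$$
For each length $l$ we also have $\sum_{|\tau|=l}A_\tau\bar\Gamma_\tau=1$. Indeed, these are the prefix probabilities under $\mathbb Q$ when the $\xi_{jt}$ are replaced by independent standard Gaussians.

Call $\tau$ *heavy* for $u$ if $\Gamma_\tau(u)>e^{r/16}\bar\Gamma_\tau$. The empty prefix is not heavy. Let $\hat\Pi$ be the first heavy prefix of $\Pi$, or all of $\Pi$ if there is none.

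**Step 3: A successful protocol makes the key heavy.** Consider the law of the cells obtained from $\mathbb Q$ by planting $\mathcal G(a)$. If $\mathcal R_\tau$ has probability at least $2^{-B-9}$ under this law, let $\mathcal S(\tau,a)$ be the set of keys whose groups are bad for $\mathcal R_\tau$. Otherwise let $\mathcal S(\tau,a)$ be empty. Lemma 4 gives
$$|\mathcal S(\tau,a)|\le(B+9)e^{CKm}.$$

Each of the following four events has $\mathbb Q$-probability at most $0.01$.

(a) *$A_{\hat\Pi}<2^{-B-8}$.* There are fewer than $2^{B+1}$ prefixes, and a prefix $\tau$ has probability at most $A_\tau$.

(b) *Event (a) fails, and $\mathcal G(a)$ is bad for $\mathcal R_{\hat\Pi}$ under $\mathbb Q$.* By independence of $a$ and Lemma 4, the probability is at most $(B+8)e^{CK^2-m/8}$. This is small when $C_2$ is large.

(c) *$u\in\mathcal S(\hat\Pi,a)$.* Only a bit from a key player can make a prefix heavy, and such a bit leaves $\mathcal R_\tau$ unchanged. So on this event, some non-heavy prefix $\tau$ of $\Pi$ has $u\in\mathcal S(\tau,a)$. By (17), the probability is at most
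$$\sum_{l=0}^B\ \sum_{|\tau|=l}A_\tau\,e^{r/16}\bar\Gamma_\tau\,\frac{\max_a|\mathcal S(\tau,a)|}{|\mathcal K|}\le(B+9)^2e^{CKm-r/16}.$$
This is small because $Km/d$ is small.

(d) *$\hat\Pi$ is a complete transcript with the correct output.* The root label is a translate of $a$, so the probability is at most $1/|\mathcal L|$.

Let $\mathcal E$ be the set of triples $(\hat\Pi,u,a)$ for which none of these events occurs. On $\mathcal E$, planting $\mathcal G(a)$ and then $\mathcal G'(u)$ retains at least a fraction $0.99^2$ of $A_{\hat\Pi}$. By (17),
$$\mathbb P(\mathcal E)\ge0.99^2\cdot0.96>0.94.$$
On $\mathcal E$, either $\hat\Pi$ is heavy or the output is wrong. Averaging over the conditioning, $\hat\Pi$ is heavy with probability at least $0.94-0.34>1/2$.

**Step 4: The cost of a heavy key.** Given $(\mathcal U,\Xi_{-t})$, the prefix $\hat\Pi$ is a function of $\Pi$. Given also $\hat\Pi=\tau$, the law of $\xi_t$ has density $\prod_j\phi_{j\tau}/\Gamma_\tau(u)$ with respect to its prior. Lemma 5 and Step 3 give
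$$I(\xi_t;\Pi\mid\mathcal U,\Xi_{-t})\ge I(\xi_t;\hat\Pi\mid\mathcal U,\Xi_{-t})\ge\frac{\nu r}{100}.$$
Substituting this into (16) proves the proposition. □

### Proof of Theorem 3

Replace each client's function $f_j(x)$ by $64C_0f_j(x/(8C_0))$. On the event (12), Proposition 1 shows that Assumption 2 holds with $\mathbf L=\mathbf I_d$. The gap is at most $C(2^K+\nu)$, which is at most $T$ for small $c_1$. Any point with gradient norm at most $1$ determines $a_{\mathrm{root}}$, because distinct labels are at distance at least $10$.

Take a protocol of cost $\mathsf B$, extended arbitrarily to inputs outside the class. The $\nu+2$ players can simulate it, since each client's function is known to one of them. By Lemma 3, they recover $a_{\mathrm{root}}$ with probability at least $0.99\cdot\frac23=0.66$. Some value of the public seed does at least as well. Proposition 2 then gives
$$\mathsf B\ge c\,\nu r\,2^{K-J}\ge c\,\frac{NdT}{\Theta}\ge c\,dT\sqrt{N\kappa_*}.\qquad\square$$

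## D Proofs of Technical Lemmas

### Proof of Lemma 4

Let $\mathsf E$ collect the edges chosen by the null cells. Given $\mathsf E$, their endpoint choices are independent uniform bits. Moreover, $X$ and $Y$ are then independent, since each edge varies only one of them.

Condition on $\mathcal R$. This changes the joint law by relative entropy $\log(1/A)$. For a group $\mathcal G$, let $\iota_{\mathcal G}$ be the expected relative entropy, under the conditioned law, of its endpoint bits given $\mathsf E$ with respect to uniform bits. The chain rule and superadditivity give
$$\sum_{\mathcal G}\iota_{\mathcal G}\le\log(1/A). \tag{18}$$

Fix a group. It suffices to treat a group of size exactly $k$. For $x,y\in\{0,\dots,q\}^k$, let $\phi(x,y)$ be the probability of $\mathcal R$ when the group is fixed to $(x,y)$, given the edges outside the group. By the independence above, $\phi(x,y)=\phi_1(x)\phi_2(y)$.

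Each of the $(2q)^k$ choices of edges in the group defines a cube of $2^k$ null configurations. Let $\Sigma$ be the sum of $|\phi-\bar\phi|$ over all cubes and their vertices, where $\bar\phi$ is the mean of $\phi$ on the cube. Given $\mathsf E$ and $\mathcal R$, a vertex of the chosen cube has probability $\phi/(2^k\bar\phi)$. The conditioned law of $\mathsf E$ has density $\bar\phi/A$. So Pinsker's and Jensen's inequalities give
$$\mathbb E\Sigma\le(4q)^kA\sqrt{2\iota_{\mathcal G}},$$
where the expectation is over the unconditioned edges outside the group.

Any two null configurations are joined by a chain of distinct intersecting cubes. Their values therefore differ by at most $\Sigma$. Let $\phi_*$ be the largest value of $\phi$ on a null configuration. We claim that
$$\phi(x,y)\ge\phi_*-(kq+1)\Sigma\qquad\text{for all }x,y. \tag{19}$$

This is trivial if $\Sigma\ge\phi_*$, so assume otherwise. Suppose that $x'$ and $x''$ differ by one unit in one coordinate. With $y'=\min(x',x'')$, both $(x',y')$ and $(x'',y')$ are null. Hence $\phi_1(x'')/\phi_1(x')\ge1-\Sigma/\phi_*$.

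Start from the null configuration $(y,y)$ and reach $(x,y)$ in at most $kq$ such moves. This gives $\phi(x,y)\ge\phi_*(1-\Sigma/\phi_*)^{kq+1}$, and Bernoulli's inequality gives (19).

We have $\mathbb E\phi_*\ge A$ and $kq+1\le(4q)^k$. Taking expectations in (19),
$$\mathbb E\phi(x,y)\ge A\Big(1-(4q)^{2k}\sqrt{2\iota_{\mathcal G}}\Big).$$
A bad group thus has $\iota_{\mathcal G}\ge\big(2\cdot10^4(4q)^{4k}\big)^{-1}$. The lemma follows from (18). □

### Proof of Lemma 5

We use the geometric Brascamp–Lieb inequality (Ball 1989; Barthe 1998) in Gaussian form. Let $G$ be standard Gaussian on a Euclidean space $\mathcal H$. Suppose that linear maps $\mathbf P_j:\mathcal H\to\mathbb R^r$ and weights $c_j>0$ satisfy $\mathbf P_j\mathbf P_j^\top=\mathbf I$ and $\sum_jc_j\mathbf P_j^\top\mathbf P_j=\mathbf I$. Then, for nonnegative measurable $\varphi_j$,
$$\mathbb E\prod_j\varphi_j(\mathbf P_jG)^{c_j}\le\prod_j\Big(\int\varphi_j\,d\gamma\Big)^{c_j}.$$

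Take $\mathcal H$ to be the sum-zero subspace of $(\mathbb R^r)^\nu$. Let $\mathbf P_j$ be $\sqrt p$ times the $j$-th block, and let $c_j=1/p$. The hypotheses hold because $p(1-1/\nu)=1$.

Condition on $Z$ in (11), and let $u$ be the fixed key. Then $\xi_j=\zeta_j+w$, where
$$\zeta_j=\mathbf P_jG,\qquad w=\frac{\sqrt r\,u/100+\delta Z}{\sqrt\nu}.$$
Apply the inequality to $\varphi_j(\zeta)=\phi_j(\zeta+w)e^{-\langle w,\zeta\rangle}$. The exponential factors cancel in the product, since $\sum_j\zeta_j=0$. Also $\int\varphi_j\,d\gamma=e^{\|w\|^2/2}\int\phi_j\,d\gamma$. Therefore
$$\mathbb E\prod_j\phi_j(\xi_j)^{1/p}\le\bar\Gamma^{1/p}\,\mathbb Ee^{\nu\|w\|^2/2}.$$
Since $\|u\|=10$,
$$\mathbb Ee^{\nu\|w\|^2/2}=(1-\delta^2)^{-r/2}\exp\Big(\frac r{200(1-\delta^2)}\Big)\le e^{r/100}.$$

Finally, $1/p=1-1/\nu\ge1/2$. Jensen's inequality under the density $\varrho$ gives
$$\exp\Big(-\frac1\nu\mathbb E[\varrho\log\varrho]\Big)\le\mathbb E\varrho^{1/p}\le e^{r/100}(\bar\Gamma/\Gamma)^{1/p}\le e^{r/100-r/32}\le e^{-r/50}.$$
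Taking logarithms proves the lemma. □
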